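# Consistency thresholds for support vector machines regression with $l^1$-regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines regression (SVMR) with $l^1$-regularizer is usually analyzed for a Mercer kernel, and after its output has been projected onto a bounded interval. We determine what each of these two conventions contributes, by finding necessary and sufficient conditions for consistency on the decay of the regularization parameter with the sample size $m$. For the class of continuous symmetric kernels the threshold is $m^{-1/2}$, with or without projection. For the class of Mercer kernels it is $1/m$ with projection and $(\log m)/m$ without it. For the Gaussian kernel without projection it is $1/m$. We also show that the worst case sample error over Mercer kernels, for projected expansions with coefficient norm at most $R$, has the exact order $\sqrt{R/m}\,\log^{1/4}(e+m/R)$ when $\sqrt{\log m}\lesssim R\lesssim m$.

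*Keywords:* Support vector machines regression; Coefficient regularization; Consistency; Projection operator; Sample error

## 1. Introduction

Let $\rho$ be a Borel probability measure on $X\times[-M,M]$, where $X\subset\mathbb R^n$ is compact, and let $\rho_X$ be its marginal on $X$. We observe $m$ independent draws $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. Fix $0\le\varepsilon<M$. The $\varepsilon$-insensitive loss, its risk and its empirical risk are

$$V(y,t)=\max\{|y-t|-\varepsilon,0\},\qquad \mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

We write $f^*$ for a bounded minimizer of $\mathcal E$ among measurable functions.

By a *kernel* we mean a continuous symmetric function $K$ on $X\times X$, and we put $K_u=K(u,\cdot)$. A positive semidefinite kernel is a *Mercer kernel*. It has a reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and the classical SVMR minimizes $\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2$ over this space. We are concerned with the following variant, studied by Tong, Chen and Yang [15].

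**Definition 1.1.** Let $\mathcal H_{K,\mathbf z}=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ and $\Omega_{\mathbf z}(f)=\min\{\|a\|_1: f=\sum_i a_iK_{x_i}\}$. SVMR with $l^1$-regularizer returns

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.1}$$

All our statements hold for every measurable choice of the minimizer.

Two features of the analysis in [15] prompt this paper. First, the kernel is required to be positive semidefinite, although (1.1) makes sense for any kernel and the estimates of [15] make no essential use of this property. Second, the error is estimated not for $f_{\mathbf z,\lambda}$ but for its projection $\pi(f_{\mathbf z,\lambda})$ onto $[-M-\varepsilon,M+\varepsilon]$. Does either feature change the amount of regularization that the algorithm needs?

Both do. Let $\lambda=\lambda(m)\to0$, and consider only pairs $(K,\rho)$ with vanishing approximation error. We prove that consistency holds throughout a class of kernels if and only if $\liminf\lambda(m)/\lambda_*(m)>0$, where $\lambda_*$ is as follows.

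| Class | for $\pi(f_{\mathbf z,\lambda})$ | for $f_{\mathbf z,\lambda}$ |
|---|---|---|
| all kernels | $m^{-1/2}$ | $m^{-1/2}$ |
| Mercer kernels | $1/m$ | $(\log m)/m$ |

The logarithm disappears for Hölder continuous Mercer kernels. Further smoothness does not remove the remaining restriction: without projection, the threshold is $1/m$ even for the Gaussian kernel.

The logarithm also separates (1.1) from the classical SVMR, which by stability [2] needs only $m\lambda\to\infty$ and no projection. For example, with $\lambda=\sqrt{\log m}/m$ the classical SVMR and $\pi(f_{\mathbf z,\lambda})$ are consistent for every universal Mercer kernel, while the risk of $f_{\mathbf z,\lambda}$ can be unbounded on noise free data.

The error analysis of $l^1$ coefficient regularization goes back to Wu and Zhou [19,20], and was carried out for nonsymmetric kernels by Xiao and Zhou [21]. Later work includes [7,9,10,14,16], and an approach through reproducing kernel Banach spaces is developed in [12,18]. Sufficient conditions for consistency of regularized kernel classifiers are given in [13].

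The best capacity estimates we know for $l^1$-balls of kernel expansions [9,10] bound the entropy at scale $r$ by $r^{-2n/(n+2s)}$, up to a logarithm, for $C^s$ kernels. They control the sample error up to a radius of about $m^{1/2+s/n}$, which approaches $\sqrt m$ for rough kernels or in high dimension. Smola et al. [11] do use the Mercer expansion, and obtain bounds that depend on its eigenvalues. We show that positive semidefiniteness alone gives the entropy exponent $1$, up to logarithms, and the radius $m$. We are not aware of an earlier necessary and sufficient condition on $\lambda$ for (1.1).

Section 2 contains definitions and an error decomposition. Sections 3 and 4 estimate the hypothesis error and the sample error, and Section 5 gives the matching lower bounds. The thresholds, together with a learning rate, are derived in Section 6.

## 2. Preliminaries

We put $B=M+\varepsilon$, $b=M-\varepsilon$ and $\kappa=\max|K|$, which we assume positive. The letter $C$ denotes absolute constants. The Gaussian kernel $G(x,u)=\exp(-|x-u|_2^2)$ is 1-Lipschitz in each variable.

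**Definition 2.1.** The projection is $\pi(t)=\max\{-B,\min\{t,B\}\}$. It acts pointwise on functions and vectors.

Since $V(y,\pi(t))\le V(y,t)$, projection increases neither $\mathcal E$ nor $\mathcal E_{\mathbf z}$.

**Definition 2.2.** An estimator $f_{\mathbf z}$ is *consistent* if $\mathcal E(f_{\mathbf z})\to\mathcal E(f^*)$ in probability as $m\to\infty$. The pair $(K,\rho)$ is *admissible* if the infimum of $\mathcal E$ over $\operatorname{span}\{K_u:u\in\operatorname{supp}\rho_X\}$ equals $\mathcal E(f^*)$.

Admissibility is plainly necessary for the consistency of $f_{\mathbf z,\lambda}$. A Mercer kernel is *universal* if $\mathcal H_K$ is dense in $C(X)$. Such a kernel is admissible with every $\rho$, because the orthogonal projection of $g\in\mathcal H_K$ onto the closure of the above span agrees with $g$ on $\operatorname{supp}\rho_X$. The kernel $G$ is universal, and so is its sum with any Mercer kernel.

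Let $J(\mathbf z,\lambda)$ be the minimum value in (1.1). Comparison with $f=0$ gives

$$J(\mathbf z,\lambda)\le M,\qquad \Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le M/\lambda.\tag{2.1}$$

We collect the hypothesis and approximation errors in

$$P(m,\lambda)=\mathbb EJ(\mathbf z,\lambda)-\mathcal E(f^*).$$

For $R>0$, $0<\eta<1$ and $\mu\ge0$ we define two sample errors,

$$S_\pi(R)=\mathbb E\sup_f\{\mathcal E(\pi(f))-\mathcal E_{\mathbf z}(\pi(f))\},$$

$$S(R,\eta,\mu)=\mathbb E\sup_f\{(1-\eta)\mathcal E(f)-(1+\eta)\mathcal E_{\mathbf z}(f)-\mu\Omega_{\mathbf z}(f)\}.$$

Both suprema run over $f\in\mathcal H_{K,\mathbf z}$ with $\Omega_{\mathbf z}(f)\le R$.

**Proposition 2.1.** *We have*

$$\mathbb E\{\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\}+\lambda\,\mathbb E\,\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le S_\pi(M/\lambda)+P(m,\lambda).$$

**Proof.** Add and subtract $\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))$. Then use (2.1) and $\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le J(\mathbf z,\lambda)$. □

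We equip $\mathbb R^m$ with the norm $\|t\|_m=(\frac1m\sum_it_i^2)^{1/2}$ and write $\mathcal N(A,r)$ for covering numbers in this norm. The $\sigma_i$ are independent uniform signs. We need four standard facts. The first is the contraction principle in the form given in [8]. The next two are Dudley's bound and the covering bound for VC-subgraph classes [17, Sections 2.2 and 2.6]. The last is Anderson's inequality [1].

**Lemma 2.1.**

(i) *If the $\phi_i$ are 1-Lipschitz, and $c$ and the $t_i$ are bounded functions of a parameter $a$, then*

$$\mathbb E\sup_a\Big\{c(a)+\sum_i\sigma_i\phi_i(t_i(a))\Big\}\le\mathbb E\sup_a\Big\{c(a)+\sum_i\sigma_it_i(a)\Big\}.$$

(ii) *If $A\subset[-B,B]^m$ and $0\le r_0\le B$, then*

$$\mathbb E\sup_{t\in A}\frac1m\sum_i\sigma_it_i\le Cr_0+\frac C{\sqrt m}\int_{r_0}^B\sqrt{\log\mathcal N(A,r)}\,dr.$$

(iii) *If $U\subset\mathbb R^m$ is an affine subspace of dimension at most $k$, then $\log\mathcal N(\pi(U),r)\le Ck\log(eB/r)$ for $0<r\le B$.*

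(iv) *If $w$ and $\xi$ are centered Gaussian vectors with $\operatorname{Cov}w\preceq\operatorname{Cov}\xi$, then $\operatorname{Prob}\{\|w\|_\infty>s\}\le\operatorname{Prob}\{\|\xi\|_\infty>s\}$ for all $s>0$.*

## 3. Hypothesis error

Only simple estimates of $P(m,\lambda)$ are needed. As in [15,20], let $\mathcal H$ consist of the series $f=\sum_ja_jK_{u_j}$ with $u_j\in X$ and $a\in l^1$. Let $\|f\|$ be the infimum of $\|a\|_1$ over such representations, and put

$$D(\lambda)=\inf_{f\in\mathcal H}\{\mathcal E(f)-\mathcal E(f^*)+\lambda\|f\|\}.$$

Part (b) below passes through $\mathcal H_K$, in the spirit of [16,19]. Its auxiliary problem is the one considered by Girosi [5].

**Proposition 3.1.**

(a) *If $(K,\rho)$ is admissible and $\lambda(m)\to0$, then $\limsup_m P(m,\lambda(m))\le0$.*

(b) *If $K$ is a Mercer kernel, then $P(m,\lambda)\le D(\sqrt{\kappa\lambda})$.*

**Proof.** (a) Let $g=\sum_{j=1}^Na_jK_{u_j}$ with $u_j\in\operatorname{supp}\rho_X$. Moving each $u_j$ to a nearest sample point gives $h\in\mathcal H_{K,\mathbf z}$ with $\Omega_{\mathbf z}(h)\le\|a\|_1$. By uniform continuity of $K$, $\mathbb E\|g-h\|_\infty\to0$. Hence $\limsup\mathbb EJ(\mathbf z,\lambda)\le\mathcal E(g)$, and we take the infimum over $g$.

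(b) For $g\in\mathcal H_K$ and $r>0$, let $h=\sum_ia_iK_{x_i}$ minimize $\frac12\|g-h\|_K^2+r\|a\|_1$. The optimality conditions give $|g(x_i)-h(x_i)|\le r$ for all $i$, and

$$r\|a\|_1=\langle h,g-h\rangle_K\le\tfrac14\|g\|_K^2.$$

Thus $J(\mathbf z,\lambda)\le\mathcal E_{\mathbf z}(g)+r+\lambda\|g\|_K^2/(4r)$. Minimizing in $r$ yields $J(\mathbf z,\lambda)\le\mathcal E_{\mathbf z}(g)+\sqrt\lambda\|g\|_K$. Finally, $\|g\|_K\le\sqrt\kappa\|g\|$ for $g\in\mathcal H$. □

## 4. Sample error

We do not enlarge the hypothesis space to $\mathcal H$. Instead we keep the centers in a double sample, as is done for data dependent classes in [3]. The term involving $\eta$ is a linear analogue of the quadratic offset in [6].

Given $\mathbf x=(x_1,\dots,x_{2m})\in X^{2m}$ and $a\in\mathbb R^{2m}$, put $f_a=\sum_{j=1}^{2m}a_jK_{x_j}$. When a function is treated as a vector in $\mathbb R^m$, we mean its values at $x_1,\dots,x_m$. Define

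$$A_R=\{\pi(f_a):\|a\|_1\le R\}\subset\mathbb R^m,\qquad Z_\eta(s)=\sup_{\|a\|_1\le1}\sum_{i=1}^m\big(s_if_a(x_i)-\eta|f_a(x_i)|\big).$$

**Lemma 4.1.** *For every kernel,*

$$S_\pi(R)\le2\sup_{\mathbf x}\mathbb E\sup_{t\in A_R}\frac1m\sum_{i=1}^m\sigma_it_i,\qquad S(R,\eta,\mu)\le2\eta B+R\sup_{\mathbf x}\mathbb E\Big(\frac2mZ_\eta(\sigma)-\mu\Big)_+.$$

**Proof.** Draw $m$ further independent points $(x_j,y_j)$, $m<j\le2m$, and put $V_j=V(y_j,f_a(x_j))$. By Jensen's inequality, and after allowing all $2m$ centers,

$$S(R,\eta,\mu)\le\mathbb E\sup_{\|a\|_1\le R}\Big\{\frac1m\sum_{i=1}^m(V_{m+i}-V_i)-\frac\eta m\sum_{j=1}^{2m}V_j-\mu\|a\|_1\Big\}.$$

Exchanging the observations $i$ and $m+i$, together with $a_i$ and $a_{m+i}$, preserves the law of the data, the function $f_a$ and $\|a\|_1$. We may therefore multiply the $i$th difference by $\sigma_i$. Splitting the result into two identically distributed halves bounds it by

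$$\mathbb E\sup_{\|a\|_1\le R}\Big\{\frac2m\sum_{i=1}^m(\sigma_iV_i-\eta V_i)-\mu\|a\|_1\Big\}.$$

We use $V_i\ge|f_a(x_i)|-B$ in the term $\eta V_i$, and Lemma 2.1(i) to replace $\sigma_iV_i$ by $\sigma_if_a(x_i)$. Homogeneity in $a$ then gives the second inequality. The same argument with $\pi(f_a)$ in place of $f_a$ and $\eta=\mu=0$ gives the first. □

To estimate $S_\pi$ we introduce the widths

$$d_k=\sup_{m}\ \sup_{x_1,\dots,x_m}\ \min_{\dim U\le k}\ \max_{u\in X}\ \operatorname{dist}(K_u,U),$$

where $U$ runs over linear subspaces of $(\mathbb R^m,\|\cdot\|_m)$.

**Lemma 4.2.** *For every kernel, $d_k\to0$. For a Mercer kernel, $d_k\le\kappa/\sqrt k$ and $\sqrt k\,d_k\to0$.*

**Proof.** The first claim holds because $\{K_u:u\in X\}$ is compact in $C(X)$.

For a Mercer kernel, define a positive operator on $\mathcal H_K$ by

$$Tf=\sum_{i=1}^mf(x_i)K_{x_i}.\tag{4.1}$$

Its trace is at most $m\kappa$, and $\langle Tf,f\rangle_K=m\|f\|_m^2$. If $\Pi$ projects onto its $k$ leading eigenvectors, then

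$$\|(I-\Pi)K_u\|_m^2\le\frac\kappa k\|K_u\|_K^2\le\frac{\kappa^2}k.$$

Given $\delta>0$, compactness provides an orthogonal projection $\Pi_0$ of finite rank $k_0$ with $\|(I-\Pi_0)K_u\|_K^2\le\delta$ for all $u$. Applying the bound just proved to the Mercer kernel $\langle(I-\Pi_0)K_u,K_x\rangle_K$ gives $d_{k+k_0}\le\delta/\sqrt k$. □

We combine these widths with Maurey's sampling argument, a familiar method for convex hulls (see [4,11]). Let $\mathcal M_l$ be the set of averages of $l$ functions taken, with repetition, from $\{\pm K_{x_j}:j\le2m\}$. Then

$$\log|\mathcal M_l|\le\log\binom{4m+l-1}{l}\le l\log(e+4em/l).\tag{4.2}$$

If $\|a\|_1\le1$, then $f_a$ is a convex combination of the functions $\pm K_{x_j}$. The average of $l$ independent draws from this combination is a random element of $\mathcal M_l$ with mean $f_a$. We call it a *Maurey average* of $f_a$.

**Lemma 4.3.** *For $k,l\in\mathbb N$ and $0<r\le B$,*

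$$\log\mathcal N\big(A_R,\ r+Rd_k/\sqrt l\,\big)\le Ck\log(eB/r)+l\log(e+4em/l).$$

**Proof.** Let $U$ be an optimal subspace in the definition of $d_k$, and let $h\in\mathcal M_l$ be a Maurey average of $f_a/R$. Projecting onto $U^\perp$ and using independence, we get

$$\mathbb E\operatorname{dist}(f_a,Rh+U)^2\le R^2d_k^2/l.$$

Since $\pi$ is a contraction, $A_R$ lies within $Rd_k/\sqrt l$ of $\bigcup_{h\in\mathcal M_l}\pi(Rh+U)$. Now apply Lemma 2.1(iii) and (4.2). □

**Theorem 4.1.**

(a) *For every Mercer kernel, every $\rho$ and every $R>0$,*

$$S_\pi(R)\le C\sqrt{\frac{B\kappa R}m}\ \log^{1/4}\Big(e+\frac{Bm}{\kappa R}\Big).$$

(b) *For a fixed kernel, $S_\pi(R_m)\to0$ whenever $R_md_{\lceil\delta m\rceil}/\sqrt m\to0$ for each $\delta>0$. This holds if $R_m=O(\sqrt m)$, and for a Mercer kernel if $R_m=O(m)$.*

**Proof.** (a) Put $q=\kappa R/B$ and $L=\log(e+m/q)$. The claim is that $S_\pi(R)\le CB(q\sqrt L/m)^{1/2}$.

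Lemmas 4.1 and 2.1(i), with $\|f_a\|_K\le\sqrt\kappa R$, give $S_\pi(R)\le2\kappa R/\sqrt m=2Bq/\sqrt m$. This suffices when $q\le\sqrt L$.

Let $q>\sqrt L$. For $0<r\le B$, put

$$v=B/r,\qquad k=\lceil qv\sqrt L\,\rceil,\qquad l=\lceil qv/\sqrt L\,\rceil.$$

Rounding at most doubles these two numbers. By Lemma 4.2, $Rd_k/\sqrt l\le r$. Also $\log(e+4em/l)\le CL$. Lemma 4.3 gives

$$\log\mathcal N(A_R,2r)\le Cq\sqrt L\ \frac Br\log\frac{eB}r,$$

and Lemma 2.1(ii) with $r_0=0$ proves the claim.

(b) Fix $0<r\le B/2$ and take $k=l=\lceil\delta m\rceil$. Lemmas 4.1, 4.3 and 2.1(ii), with $r_0=2r$, give

$$\limsup_mS_\pi(R_m)\le Cr+CB\sqrt{\delta\log(eB/r)+\delta\log(e+4e/\delta)}.$$

Let $\delta\to0$ and then $r\to0$. The last assertion follows from Lemma 4.2. □

Without projection the functions can be as large as $\kappa R$, and a different argument is needed. We decompose a Gaussian noise vector by kernel ridge regression. One and the same Gaussian process then controls both the fitted part and the residual.

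For a Mercer kernel, let $\xi$ be a centered Gaussian vector with covariance $(K(x_i,x_j))_{i,j\le2m}$, and put

$$\Gamma_m(s)=\sup_{\mathbf x}\mathbb E\big(\|\xi\|_\infty^2-s\big)_+.$$

Since $\operatorname{Prob}\{\|\xi\|_\infty^2>t\}\le2me^{-t/(2\kappa)}$, we have

$$\Gamma_m(s)\le4\kappa m\,e^{-s/(2\kappa)},\qquad\Gamma_m(0)\le2\kappa\log(2em).\tag{4.3}$$

Suppose that in addition, for some $0<\gamma\le1$ and $c_\gamma>0$,

$$|K(x,u)-K(x,u')|\le c_\gamma|u-u'|_2^\gamma\qquad\text{for all }x,u,u'\in X.\tag{4.4}$$

Then $\mathbb E(\xi_i-\xi_j)^2\le2c_\gamma|x_i-x_j|_2^\gamma$. As $X$ is a bounded subset of $\mathbb R^n$, Dudley's inequality [17, Section 2.2] gives $\sup_m\Gamma_m(0)<\infty$.

**Theorem 4.2.** *For every Mercer kernel and every $\rho$,*

$$S(R,\eta,\mu)\le2\eta B+\frac R{\eta m}\,\Gamma_m(\eta m\mu).$$

**Proof.** Let $\omega\in\mathbb R^m$ be a standard Gaussian vector. With $T$ from (4.1) and $t>0$, put

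$$w=(T+tI)^{-1}\sum_{i=1}^m\omega_iK_{x_i}.$$

By the reproducing property,

$$\sum_{i=1}^m\omega_if_a(x_i)=\langle(T+tI)w,f_a\rangle_K=\sum_{i=1}^mw(x_i)f_a(x_i)+t\sum_{j=1}^{2m}a_jw(x_j).$$

Hence $Z_\eta(\omega)\le\eta t$ whenever $\max_{j\le2m}|w(x_j)|\le\eta$.

The covariance operator of $w$ is $T(T+tI)^{-2}\preceq I/(4t)$. So the covariance of $(w(x_j))_{j\le2m}$ is dominated by that of $\xi/(2\sqrt t)$. Lemma 2.1(iv) gives

$$\operatorname{Prob}\{Z_\eta(\omega)>\eta t\}\le\operatorname{Prob}\{\|\xi\|_\infty^2>4\eta^2t\}\qquad\text{for all }t>0.$$

Thus $Z_\eta(\omega)$ is stochastically dominated by $\|\xi\|_\infty^2/(4\eta)$.

Let $c=1/\mathbb E|\omega_1|$, so that $c^2<2$. Then $Z_\eta(c\omega)=cZ_{\eta/c}(\omega)$ is stochastically dominated by $\|\xi\|_\infty^2/(2\eta)$. Taking $\sigma_i=\operatorname{sgn}\omega_i$, we have $\sigma=\mathbb E(c\omega\mid\sigma)$. Since $Z_\eta$ is convex, Jensen's inequality yields

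$$\mathbb E\Big(\frac2mZ_\eta(\sigma)-\mu\Big)_+\le\mathbb E\Big(\frac{\|\xi\|_\infty^2}{\eta m}-\mu\Big)_+.$$

Lemma 4.1 completes the proof. □

For general kernels we have the following substitute. The absence of a logarithm is what matters for the threshold.

**Proposition 4.1.** *For every kernel and every $\rho$,*

$$S(R,\eta,0)\le2\eta B+\frac{C\kappa R}{\eta^2\sqrt m}.$$

**Proof.** By Lemma 4.1 and scaling, it suffices to prove $\mathbb EZ_\eta(\sigma)\le C\eta^{-2}\sqrt m$ when $\kappa=1$.

Let $t_k=2^{k+5}/(\eta\sqrt m)$, let $\chi_k$ be truncation to $[-t_k,t_k]$, and put $\psi_k=\chi_k-\chi_{k-1}$. The function $\psi_k$ is 1-Lipschitz, is bounded by $t_k$, and vanishes on $[-t_k/2,t_k/2]$. For $|s|\le1$,

$$s=\chi_0(s)+\sum_k\psi_k(s),\qquad|s|=|\chi_0(s)|+\sum_k|\psi_k(s)|,$$

where the sums run over $k\ge1$ with $t_{k-1}<1$. For these $k$, the integer $l_k=\lceil m/3^k\rceil$ is at most $2m/3^k$. Put

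$$Y_k=\max_{h\in\mathcal M_{l_k}}\sum_{i=1}^m\Big(\sigma_i\psi_k(h(x_i))-\frac\eta2|\psi_k(h(x_i))|\Big).$$

The inequality $\cosh s\le e^{s^2/2}$ gives $\mathbb E\exp(\eta Y_k/t_k)\le|\mathcal M_{l_k}|$. By (4.2),

$$\mathbb EY_k\le C\eta^{-2}\sqrt m\ k(2/3)^k.$$

Now fix $f=f_a$ with $\|a\|_1\le1$, and let $h_k\in\mathcal M_{l_k}$ be a Maurey average of $f$. At each point $x_i$,

$$\mathbb E|f-h_k|\le l_k^{-1/2}\le\eta t_k/32,\qquad\mathbb E|f-h_k|^6\le Cl_k^{-3}.$$

If $|f|\le t_k/4$, then $\psi_k(f)=\psi_k(h_k)$ unless $|f-h_k|>t_k/4$. Therefore, at each $x_i$,

$$\sum_k\mathbb E|\psi_k(f)-\psi_k(h_k)|\le\sum_{k:\,t_k<4|f|}\frac{\eta t_k}{32}+C\sum_k\frac1{l_k^3t_k^5}\le\frac\eta4|f|+\frac C{\sqrt m}.$$

In the last step we used $l_k^{-3}t_k^{-5}\le(27/32)^km^{-1/2}$. The map $s\mapsto\sigma_is-\frac\eta2|s|$ is 2-Lipschitz, so summing the layers gives

$$\sum_i\Big(\sigma_if(x_i)-\frac\eta2|f(x_i)|\Big)\le mt_0+\sum_kY_k+\frac\eta2\sum_i|f(x_i)|+C\sqrt m.$$

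Hence $Z_\eta(\sigma)\le mt_0+\sum_kY_k+C\sqrt m$, and we take expectations. □

## 5. Lower bounds

In this section $X=[0,1]^n$. We first show that Theorem 4.1(a) is sharp, including the power of the logarithm.

**Proposition 5.1.** *There is $c>0$, depending only on $M$ and $\varepsilon$, with the following property. If $m\ge3$ and $b\sqrt{\log m}\le R\le cm$, then for some Mercer kernel with $\kappa=1$ and some $\rho$,*

$$S_\pi(R)\ge c\sqrt{R/m}\,\log^{1/4}(e+m/R).$$

**Proof.** Let $0<\theta\le1/9$ be fixed below, and put

$$k=\lfloor\log(\theta bm/R)\rfloor,\qquad q=\lfloor R/(b\sqrt k)\rfloor.$$

For small $c$ we have $1\le k\le\log m$, $q\ge1$ and $q2^k\le\theta m$.

Choose distinct points $v_{r,i}$ and $u_{r,s}$, where $r\le q$, $i\le k$ and $s\in\{\pm1\}^k$. With orthonormal vectors $e_{r,i}$, set

$$\Phi(v_{r,i})=e_{r,i},\qquad\Phi(u_{r,s})=k^{-1/2}\sum_is_ie_{r,i}.$$

Extend $\Phi$ to $X$ by continuous bumps with values in $[0,1]$ and disjoint supports, and let $K(x,u)=\langle\Phi(x),\Phi(u)\rangle$. Spread mass $1-\theta$ uniformly on the $v$'s and mass $\theta$ uniformly on the $u$'s. Let $y=\pm M$ with equal probabilities, independently of $x$.

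Let $\zeta_{r,i}$ be the sum of the signs of the outputs observed at $v_{r,i}$. Put $s(r)=(\operatorname{sgn}\zeta_{r,i})_{i\le k}$, breaking ties by fair coins. Define

$$f=b\sqrt k\sum_rK_{u_{r,s(r)}},$$

where the sum runs over those $r$ for which $u_{r,s(r)}$ is in the sample. Then $\Omega_{\mathbf z}(f)\le R$. We split the difference between the expectation and the sample mean of $V(y,\pi(f)(x))-b$ according to the type of $x$.

On the $v$'s we have $|f|\le b$ and $V(y,f)-b=-\operatorname{sgn}(y)f$. Their contribution is therefore

$$\frac bm\sum_{r,i}|\zeta_{r,i}|\,\mathbf 1\{u_{r,s(r)}\text{ is sampled}\}.$$

Given the inputs and all the $|\zeta_{r,i}|$, the pattern $s(r)$ is uniformly distributed. A fixed $u_{r,s}$ is sampled with probability at least $1-1/e$. By Chebyshev's inequality, $v_{r,i}$ is sampled at least $m/(4qk)$ times with probability at least $1/2$. So both events occur with probability at least $1/10$. By Khintchine's inequality, the expected contribution is at least $c_1b\sqrt{qk/m}$ with an absolute constant $c_1>0$.

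The function $f$ belongs to a fixed set of at most $3^{qk}$ functions, and the $u$'s have mass $\theta$. Symmetrization and the maximal inequality for a finite class bound the expected absolute contribution of the $u$'s by $CB\sqrt{\theta qk/m}$.

Choose $\theta$ so that $CB\sqrt\theta\le c_1b/2$. Since $qk\ge R\sqrt k/(2b)$, and $k$ is comparable to $\log(e+m/R)$, the result follows. □

In the rest of this section a positive sequence $\lambda(m)\to0$ is given. Each example consists of a single kernel and a single distribution, which do not vary with $m$.

**Proposition 5.2.** *Let $\theta\in\{\frac12,1\}$ and $\liminf m^\theta\lambda(m)=0$. Then $\pi(f_{\mathbf z,\lambda})$ is inconsistent for some admissible pair $(K,\rho)$. If $\theta=1$, then $K$ can be taken to be a universal Mercer kernel.*

**Proof.** *Construction.* Give $\Sigma=\{0,1\}^{\mathbb N}$ the uniform product measure. We choose weights $c_j$ and sample sizes $m_j$ inductively, starting with $c_1=1$. Write $\lambda_j=\lambda(m_j)$ and $k_j=\lfloor\log_2m_j\rfloor$.

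Call the cylinders of length $k_j$ the *$j$-cells*. There are $2N_j=2^{k_j}$ of them. A $j$-cell is *active* if its last digit is $1$, and *idle* otherwise. Given $c_j$, take $m_j$ so large that:

- $k_j>k_{j-1}$ (with $k_0=0$) and $m_j^\theta\lambda_j\le c_j/j$;
- with probability at least $1-1/j$, a sample of size $m_j$ meets an idle $j$-cell inside every $(j-1)$-cell.

Then put $c_{j+1}=\min\{c_j/2,\lambda_j/j\}$.

After all these choices, embed $\Sigma$ homeomorphically in $X$ so that every $(j-1)$-cell has diameter at most $\lambda_j/j$. This defines $\rho_X$. For each $j$, extend the indicators of the active $j$-cells $I$ from $\Sigma$ to continuous functions $\phi_I:X\to[0,1]$ with disjoint supports.

Let $A_j$, indexed by the active $j$-cells, be the identity matrix if $\theta=1$, and the symmetric Sylvester–Hadamard matrix if $\theta=\frac12$. Set

$$K(x,u)=G(x,u)+\sum_jc_j\sum_{I,I'}A_j(I,I')\phi_I(x)\phi_{I'}(u).$$

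The series converges uniformly. For $\theta=1$, $K$ is a universal Mercer kernel.

Let $y$ be uniform on $[-M,M]$ and independent of $x$. The function $t\mapsto\mathbb EV(y,t)-\mathbb EV(y,0)$ is even and convex, and equals $t^2/(2M)$ for $|t|\le b$. So $f^*=0$, the pair is admissible, and

$$\mathcal E(\pi(f))-\mathcal E(0)\ge\frac{b^2}{2MB^2}\|\pi(f)\|_{L^2_{\rho_X}}^2.\tag{5.1}$$

*The scheme fits the noise.* Fix $j$, and drop this index from $m,\lambda,N,A$. We have $m/2<2N\le m$. Also $A^2$ is $\nu$ times the identity, where $\nu=1$ if $\theta=1$ and $\nu=N$ if $\theta=\frac12$. If $n_I$ is the number of sample points in the $j$-cell $I$, then

$$\mathbb E\sum_In_I^2\le m+\frac{m^2}{2N}\le3m.\tag{5.2}$$

Let $O$ be the set of occupied active cells, and let $\Pi$ be the coordinate projection onto $O$. Then $Q=A\Pi A/\nu$ is an orthogonal projection with $Q_{II}\ge|O|/N$ for $I\in O$. Moreover $\mathbb E|O|\ge N/2$.

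Put $s_i=\operatorname{sgn}y_i$, and $\zeta_I=\sum_{x_i\in I}s_i$ for active $I$. With $t=b/96$, let $\bar h$ equal $t(Q\zeta)_I$ on each active cell $I$ and $0$ on the idle cells. Averaging first over the signs, we find

$$\mathbb E\sum_is_i\bar h(x_i)=t\,\mathbb E\sum_In_IQ_{II}\ge\frac{t\,\mathbb E|O|^2}N\ge\frac{tm}{16},$$

$$\mathbb E\sum_i\bar h(x_i)^2=t^2\,\mathbb E\sum_{I,I'}n_In_{I'}Q_{II'}^2\le t^2\,\mathbb E\sum_In_I^2\le3t^2m.$$

The function $\psi(u)=\frac1M\int_0^MV(y,u)\,dy$ has $\psi(0)=\mathcal E(0)$ and $\psi'(0)=-b/M$, and $\psi'$ is $(2/M)$-Lipschitz. The $|y_i|$ are independent of the inputs and the signs. Hence

$$\mathbb E\,\mathcal E_{\mathbf z}(\bar h)=\frac1m\mathbb E\sum_i\psi(s_i\bar h(x_i))\le\mathcal E(0)-\frac{bt}{16M}+\frac{3t^2}M=\mathcal E(0)-c_0,\qquad c_0=\frac{b^2}{3072M}.$$

Let $a=t\Pi A\zeta/\nu$. Then $Aa=tQ\zeta$ and $\mathbb E\|a\|_1\le t\sqrt{Nm/\nu}\le tm^\theta$.

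On the event described in the construction, choose for each $I\in O$ a sample point $u_I\in I$, and a sample point $u_I'$ in an idle cell of the same $(j-1)$-cell. Put

$$h=c_j^{-1}\sum_{I\in O}a_I(K_{u_I}-K_{u_I'})\in\mathcal H_{K,\mathbf z}.$$

In each difference the levels below $j$ cancel. The kernel $G$ and the levels above $j$ contribute at most $5\lambda/j$. So on $\Sigma$ we have $|h-\bar h|\le5\lambda\|a\|_1/c_j$, while $\Omega_{\mathbf z}(h)\le2\|a\|_1/c_j$. Using (2.1) off the event, we obtain

$$\mathbb EJ(\mathbf z,\lambda)\le\mathcal E(0)-c_0+(7t+M)/j.\tag{5.3}$$

*Fitting the noise increases the risk.* Let $f=f_{\mathbf z,\lambda}$. Each $K_u$ varies by at most $5\lambda/j$ on a $j$-cell. By (2.1), $f$ varies there by at most $5M/j$. The Cauchy–Schwarz inequality gives

$$\mathcal E_{\mathbf z}(0)-J(\mathbf z,\lambda)\le\frac1m\sum_i|\pi(f)(x_i)|\le\Big(\frac{2N}{m^2}\sum_In_I^2\Big)^{1/2}\|\pi(f)\|_{L^2_{\rho_X}}+\frac{5M}j.$$

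By (5.2) and (5.3), $\liminf_j\mathbb E\|\pi(f)\|_{L^2_{\rho_X}}^2\ge c_0^2/3$. The excess risk of $\pi(f)$ is bounded, so by (5.1) it does not tend to zero in probability. □

The last two examples are noise free. They are built in stages on an edge of the cube, which we identify with $[0,1]$.

Start with $F_0=\{0\}$ and $p_1=1/8$. At stage $j$ we choose a sample size $m_j>m_{j-1}$ and enlarge $F_{j-1}$ to a finite set $F_j$ by adding atoms of total mass at most $2p_j$. One new atom, called $o$, has mass $p_j$ and output $M$. The other new atoms have output $-M$. We then put $p_{j+1}=p_j/(2m_j)$. The mass left over after all stages, which is at least $1/2$, goes to the origin with output $-M$. Thus $\mathcal E(f^*)=0$.

Call a sample of size $m_j$ *regular* if it contains all of $F_{j-1}$, contains nothing outside $F_j$, and contains each of $0$ and $o$ at least $p_jm_j/2$ times. The later atoms have total mass at most $2p_j/m_j$. So if $m_j$ is large enough, the sample is regular with probability at least $1-3p_j$, whatever is done later. For a regular sample,

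$$\mathcal E_{\mathbf z}(f)\le\vartheta p_j\quad\Longrightarrow\quad f(o)-f(0)\ge2b-2\vartheta\ \text{ and }\ f(0)\ge-B-2\vartheta.\tag{5.4}$$

Both kernels below are strictly positive definite. At stage $j$, let $h_0\in\operatorname{span}\{K_u:u\in F_{j-1}\}$ take the value $\pm b$ at the points of $F_{j-1}$ with output $\pm M$. It has zero loss on $F_{j-1}$, and its coefficients are determined before $m_j$ is chosen.

In the first example many centers compete to fit the same point $o$. The scheme is rewarded for choosing one whose side effects the sample has missed.

**Proposition 5.3.** *If $\liminf m\lambda(m)>0$ and $\liminf m\lambda(m)/\log m=0$, then there are a universal Mercer kernel and a noise free $\rho$ for which $\mathcal E(f_{\mathbf z,\lambda})\to\infty$ in probability along a subsequence.*

**Proof.** *Construction.* At stage $j$ write $p=p_j$, $m=m_j$, $\lambda=\lambda(m)$, and put

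$$c=2^{-j},\qquad N=\lfloor m^{1/4}\rfloor,\qquad R=\frac p{j\lambda},\qquad\delta=\frac{2b\sqrt N}{cR}.$$

The new atoms are $o$, points $u_1,\dots,u_N$ of mass $1/m$ each, and points $v_1,\dots,v_N$ of mass $(\log m)/(8m)$ each. Place them all within $\lambda/j$ of the origin. With orthonormal $e_0,\dots,e_N$, let

$$\Phi_j(o)=\delta e_0,\qquad\Phi_j(u_k)=N^{-1/2}e_0+e_k,\qquad\Phi_j(v_k)=e_k/10,$$

and let $\Phi_j$ vanish at all other atoms.

We take $m$ from a subsequence on which $m\lambda/\log m\to0$. We take it so large that the general requirements above hold, the coefficients of $h_0$ have $l^1$-norm at most $R/j$, and

$$\delta\sqrt N\le1/j,\qquad cR(\log m)/m\ge j.\tag{5.5}$$

The atoms accumulate only at the origin. We can therefore extend each $\Phi_j$ continuously to $X$ by disjoint bumps, keeping $|\Phi_j|^2\le2$. The kernel is

$$K(x,u)=G(x,u)+\sum_j2^{-j}\langle\Phi_j(x),\Phi_j(u)\rangle.$$

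*A likely event.* Call $l$ *good* if $u_l$ is sampled exactly once and $v_l$ is not sampled. With $\tau=(1+\frac18\log m)/m$, a given index is good with probability

$$q_1=(1-\tau)^{m-1}\sim e^{-1}m^{-1/8}.$$

Two given indices are both good with probability $\frac{m-1}m(1-2\tau)^{m-2}\sim q_1^2$. Since $Nq_1\to\infty$, Chebyshev's inequality shows that a good index exists with probability tending to one.

With probability tending to one, the sample is also regular and has at most $2N$ observations at the points $u_k$. We work on the intersection of these three events, with $j$ large.

*An upper bound for the objective.* For a good $l$, put $h=h_0+R(K_{u_l}-K_0)$. Up to an error of at most $2p/j^2$, caused by $G$, this function equals $h_0$ on $F_{j-1}$ and equals

$$-b+cR\langle\Phi_j(u_l),\Phi_j(x)\rangle$$

at the new atoms $x$. The displayed expression is $b$ at $o$ and $-b$ at every sampled $v_k$, so it has zero loss there. Its total loss over the observations at the $u_k$ is at most $3cR$. Since $\lambda R=p/j$ and $m\lambda$ is bounded below,

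$$J(\mathbf z,\lambda)\le\lambda R\Big(2+\frac3j+\frac{3c}{m\lambda}\Big)\le3\lambda R=\frac{3p}j.$$

*The risk of the minimizer.* It follows that $f=f_{\mathbf z,\lambda}$ has a representation with coefficient norm at most $3R$, and that (5.4) applies with $\vartheta=3/j$. Let $a_o$, $a_k$, $a_k'$ be its total coefficients at $o$, $u_k$, $v_k$. Up to errors of at most $3p/j^2$,

$$f(o)-f(0)=\frac{2b}R\Big(\delta\sqrt N\,a_o+\sum_ka_k\Big),\qquad f(v_k)-f(0)=\frac c{10}\Big(a_k+\frac{a_k'}{10}\Big).$$

The first relation, with (5.4) and (5.5), gives $\sum_ka_k\ge4R/5$ for large $j$. Since $\sum_k|a_k'|\le3R$, the second gives

$$\sum_kf(v_k)\ge cR/20-N(B+1).$$

As $V(-M,t)\ge t$, we conclude from (5.5) that, for large $j$,

$$\mathcal E(f)\ge\frac{\log m}{8m}\Big(\frac{cR}{20}-N(B+1)\Big)\ge\frac j{160}-1.\qquad\square$$

**Proposition 5.4.** *If $\liminf m\lambda(m)=0$, then $f_{\mathbf z,\lambda}$ with the Gaussian kernel $G$ is inconsistent for some noise free $\rho$.*

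**Proof.** All functions are considered on $[0,1]$. We describe stage $j$, writing $F=F_{j-1}$ and $p=p_j$. Let $\partial G_0$ and $\partial^2G_0$ be the derivatives of $u\mapsto G_u$ at $0$.

*A norming set.* The functions $G_u$ ($u\in F$), $\partial G_0$ and $\partial^2G_0$ are linearly independent. Indeed, after multiplication by $e^{x^2}$ they span the same space as $e^{2ux}$ ($u\in F$), $x$ and $x^2$. Choose a finite set $W\subset[0,1]\setminus F$ on which they remain independent.

The divided differences of $u\mapsto G_u$ at the nodes $0,\delta$ and at the nodes $0,\delta,\tau$ converge in $C^1[0,1]$ to $\partial G_0$ and $\frac12\partial^2G_0$ as $\delta,\tau\to0$. Hence there are $C_0,\tau_0>0$ such that, for $0<\delta<\tau\le\tau_0$,

$$\|f'\|_\infty\le\frac{C_0}{|W|}\sum_{v\in W}|f(v)|\qquad\text{for all }f\in\operatorname{span}\{G_u:u\in F\cup\{\delta,\tau\}\}.\tag{5.6}$$

Put $\eta=b/(C_0(j+B))$.

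*A function that is small at all its centers.* Let $\Pi$ be the orthogonal projection of $\mathcal H_G$ onto $\operatorname{span}\{G_u:u\in F\}$. As $\tau\to0$,

$$(I-\Pi)G_\tau/\tau\ \longrightarrow\ g:=(I-\Pi)\partial G_0$$

in $\mathcal H_G$, and hence in $C^1$. These functions vanish on $F$, and $g'(0)=\|g\|_G^2>0$. After normalization we obtain $g_\tau\in\operatorname{span}\{G_u:u\in F\cup\{\tau\}\}$ with

$$g_\tau|_F=0,\qquad g_\tau'(0)=1,\qquad g_\tau(\tau)\to0.$$

Fix $\tau\le\tau_0$, smaller than every positive point of $F\cup W$, with $|g_\tau(\tau)|\le\eta p/8$.

*The new atoms.* These are $o=\delta:=\eta/m$, the point $\tau$ with mass $1/m$, and the points of $W$ with mass $1/(m|W|)$ each. Consider the event that the sample is regular, contains $\tau$ exactly once, and misses $W$. Its probability is at least $(1-2/m)^{m-1}-3p$, which exceeds $1/10$ for large $j$.

On this event $h=h_0+2b\,g_\tau/g_\tau(\delta)$ belongs to $\mathcal H_{G,\mathbf z}$ and has zero loss on $F$. Let $m\to\infty$ along a subsequence with $m\lambda\to0$, keeping $\tau$ and $\eta$ fixed. Then $g_\tau(\delta)\sim\eta/m$ and $h(\delta)\to b$. The penalty of $h$ is $O(m\lambda)$. The observation at $\tau$ contributes to $\mathcal E_{\mathbf z}(h)$ an amount tending to $2b|g_\tau(\tau)|/\eta\le bp/4$. We can therefore choose $m=m_j$ so that $J(\mathbf z,\lambda)\le bp/2$ on the event.

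By (5.4), $f=f_{\mathbf z,\lambda}$ then satisfies $f(\delta)-f(0)\ge b$, so $\|f'\|_\infty\ge bm/\eta$. Its centers lie in $F\cup\{\delta,\tau\}$, and (5.6) gives

$$\mathcal E(f)\ge\frac1{m|W|}\sum_{v\in W}(|f(v)|-B)\ge\frac b{C_0\eta}-B=j.$$

This happens with probability at least $1/10$ for all large $j$. □

## 6. Consistency and learning rates

We can now answer the question raised in the introduction.

**Theorem 6.1.** *Let $X=[0,1]^n$, and let $\lambda=\lambda(m)>0$ tend to zero.*

(a) *Each of the estimators $\pi(f_{\mathbf z,\lambda})$ and $f_{\mathbf z,\lambda}$ is consistent for all admissible pairs $(K,\rho)$ if and only if $\liminf\sqrt m\,\lambda(m)>0$.*

(b) *The estimator $\pi(f_{\mathbf z,\lambda})$ is consistent for all universal Mercer kernels and all $\rho$ if and only if $\liminf m\lambda(m)>0$.*

(c) *The estimator $f_{\mathbf z,\lambda}$ is consistent for all universal Mercer kernels and all $\rho$ if and only if $\liminf m\lambda(m)/\log m>0$.*

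(d) *With the Gaussian kernel, $f_{\mathbf z,\lambda}$ is consistent for all $\rho$ if and only if $\liminf m\lambda(m)>0$. This condition is sufficient for every universal Mercer kernel satisfying (4.4).*

*The sufficiency statements hold on every compact $X\subset\mathbb R^n$, and in them universality may be replaced by admissibility.*

**Proof.** *Necessity.* Proposition 5.2 gives necessity in (a) and (b), since $\mathcal E(f)\ge\mathcal E(\pi(f))$. Proposition 5.4 gives it in (d). Propositions 5.3 and 5.4 together give it in (c).

*Sufficiency.* In each of the four cases, Theorem 4.1(b) gives $S_\pi(M/\lambda)\to0$. Both terms on the left side of Proposition 2.1 are nonnegative. By Proposition 3.1(a), $\pi(f_{\mathbf z,\lambda})$ is therefore consistent, and

$$\lambda\,\mathbb E\,\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\to0.$$

So there are radii $R_m=o(1/\lambda)$ with $q_m:=\operatorname{Prob}\{\Omega_{\mathbf z}(f_{\mathbf z,\lambda})>R_m\}\to0$.

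In case (a), $R_m/\sqrt m\to0$. In cases (c) and (d), the bounds preceding Theorem 4.2 give $R_m\Gamma_m(0)/m\to0$. By Proposition 4.1 or Theorem 4.2, respectively,

$$\limsup_mS(R_m,\eta,0)\le2\eta B\qquad\text{for every }0<\eta<1.$$

Let $\hat f=f_{\mathbf z,\lambda}$ if $\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le R_m$, and $\hat f=0$ otherwise. Then

$$(1-\eta)\,\mathbb E\,\mathcal E(\hat f)\le(1+\eta)\big(\mathbb EJ(\mathbf z,\lambda)+Mq_m\big)+S(R_m,\eta,0).$$

Letting $m\to\infty$ and then $\eta\to0$ gives $\limsup\mathbb E\,\mathcal E(\hat f)\le\mathcal E(f^*)$. Since $\mathcal E(\hat f)\ge\mathcal E(f^*)$, the estimator $\hat f$ is consistent. It equals $f_{\mathbf z,\lambda}$ with probability at least $1-q_m$. □

**Remark 6.1.** For an individual smooth kernel the projection can be worth much more than a logarithm. For $G$, Taylor expansion shows that $d_k$ decays faster than any power of $k$. By Theorem 4.1(b), $\pi(f_{\mathbf z,\lambda})$ is then consistent for all $\rho$ with $\lambda=m^{-\theta}$, for every $\theta>0$. By Theorem 6.1(d), the same is true of $f_{\mathbf z,\lambda}$ only for $\theta\le1$. We do not determine the exact threshold of the projected estimator for an individual kernel.

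Above the threshold in (c), our estimates also give an explicit bound for the estimator without projection.

**Theorem 6.2.** *Let $K$ be any Mercer kernel and $\rho$ any distribution. If $m\ge2$ and $m\lambda\ge12\kappa\log m$, then*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le D(\sqrt{\kappa\lambda})+\frac{48\kappa B\log m}{m\lambda}+\frac{2M}{m^2}.$$

*In particular, if $D(t)\le c_\beta t^\beta$ for some $0<\beta\le1$ and all $t>0$, then the choice $\lambda=(\log m/m)^{2/(2+\beta)}$ gives*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)=O\Big(\Big(\frac{\log m}m\Big)^{\beta/(2+\beta)}\Big).$$

**Proof.** Take $\eta=6\kappa\log m/(m\lambda)\le1/2$. Theorem 4.2 and (4.3) give $S(M/\lambda,\eta,\lambda)\le2\eta B+M/m^2$. By (2.1),

$$(1-\eta)\,\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})\le(1+\eta)\,\mathbb EJ(\mathbf z,\lambda)+2\eta B+M/m^2.$$

Dividing by $1-\eta$ and using $J(\mathbf z,\lambda)\le M\le B$, we get

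$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})\le\mathbb EJ(\mathbf z,\lambda)+8\eta B+2M/m^2.$$

Proposition 3.1(b) completes the proof. □

For comparison, Theorem 5.1 of [15] is a confidence bound for the projected estimator. It requires the same condition on $D$, together with conditions on $X$, $K$, $\rho_X$ and the variance of the loss. When $X$ contains a segment, its exponent is at most $\beta/(2+3\beta)$. We make no claim that the exponent in Theorem 6.2 is optimal.
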